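\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=cyan]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\muv}{\bm{\mu}}
\newcommand{\nuv}{\bm{\nu}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Graph Convolution on Sparse Graphs:\\ Sharp Degree Thresholds and the Arithmetic of the Self-Loop}
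\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baranwal, Fountoulakis and Jagannath proved that a graph convolution improves linear separability in the contextual stochastic block model when the expected degree $D$ is $\omega(\log^2 n)$, and they asked about sparser graphs. We determine how far the degree can be lowered. Suppose there are $d=o(n)$ attributes, the class means are $\Omega(1)$ standard deviations apart, and self-loops have a fixed weight $\rho>0$. We show that the convolved training data becomes linearly separable at
\[
D=\max\Big\{\frac{\log n}{\tau(\rho)},\ \frac{\log(n/d)}{\kappa}\Big\},
\]
where $\kappa$ is an explicit large deviation rate and $\tau(\rho)$ is the order of the smallest tree with eigenvalue $\rho$. For $d=n/\log^2n$ the threshold is $\frac12\log n$ for the standard choice $A+I$, it is $\frac15\log n$ for $A+2I$, and it has order $\log\log n$ for $A+1.01I$. Below $\log n/\tau(\rho)$, no choice of attributes or of earlier layers restores separability. We also find the minimal number of training errors in each phase, a Poisson law in the critical window, and the degree that an out-of-distribution test graph needs for perfect classification.
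\end{abstract}

\section{Introduction}

A graph convolution replaces the attributes of each node by an average over its neighborhood \cite{KW17}. Baranwal, Fountoulakis and Jagannath \cite{BFJ21} explained the benefit of this step in the contextual stochastic block model (CSBM) \cite{DSMM18}: a Gaussian mixture that no hyperplane separates can become separable after one convolution. Their argument needs every neighborhood to look typical, and so they assume an expected degree of $\omega(\log^2n)$. They leave open the extension to sparser graphs, down to bounded degree.

Two difficulties appear as the graph thins out. First, some nodes have misleading neighborhoods, and the hyperplane that bisects the means misclassifies them. This need not be fatal, since a trained classifier has $d-1$ further directions with which to correct them. Second, the convolution matrix may acquire null vectors, which impose linear relations on the outputs whatever the input. The simplest case is elementary. If two nodes of different classes form an isolated edge, the standard convolution gives them identical attributes.

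We find the exact point at which each difficulty destroys separability, and prove that nothing else does. The second difficulty depends on number-theoretic properties of the weight that a node gives to itself. Among all positive weights, the customary weight $1$ is the worst in this respect.

\subsection{Previous work}

The separability results of \cite{BFJ21} have been extended to multi-layer networks \cite{BFJ23a} and to repeated corrected convolutions \cite{WBF24,CLQH26}, again for degree at least of order $\log^2n$. At logarithmic degree, exact recovery of the unknown labels is understood in the unsupervised \cite{AFW22} and semi-supervised \cite{WW24} settings. The closest of these works to ours is that of Wang and Wang \cite{WW24}. It analyzes ridge regression after convolution with $A+\rho I$, for attributes with diverging signal-to-noise ratio, and reaches the information-theoretic limit by tuning $\rho$. Work on bounded degree \cite{BFJ23b,Bar26} and the statistical physics analyses \cite{SPHD24,DZ24} concern average errors. For one convolution with a fixed self-loop weight and $d=o(n)$, we know of no earlier separability guarantee below the connectivity threshold $D=\log n$.

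Self-loop weights other than $1$ are common. Gao and Ji \cite{GJ19} use $A+2I$, and Xu et al.\ \cite{XHLJ19} use an irrational weight to make an aggregation injective. Without a graph, separability thresholds go back to Cover \cite{Cov65}; see also \cite{CS20}. From that circle of ideas we take Gordon's escape theorem \cite{Gor88} and the device of bounding a Gaussian width by the distance to a cone \cite{CRPW12}.

We also build on the spectral theory of sparse random graphs. Small trees, isolated or grafted in pairs onto a large component, are a classical source of localized eigenvectors \cite{KE72,BG01}. Salez \cite{Sal15} identified the numbers that are eigenvalues of trees, and he calls $\tau$ the tree-complexity \cite{Sal20}. For the eigenvalue zero, Costello and Vu \cite{CV10} found that dependencies among $k$ rows appear at degree $(\log n)/k$, and DeMichele, Glasgow and Moreira \cite{DGM21} showed that minimal dependencies are tree-shaped. Our \Cref{lem:clusters} is a version of their arguments for small supports. Our main task is to prove that such local dependencies are the \emph{only} barrier for a classifier with just $o(n)$ parameters.

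\subsection{Our contributions}

Write $\tau=\tau(\rho)$ for the least number of nodes in a tree whose adjacency matrix has eigenvalue $\rho$, with $\tau=\infty$ if there is none. Let $\kappa\in(0,1)$ be the rate in \eqref{eq:kappa} below. Our findings are as follows.
\begin{itemize}
\item Below degree $\log n/\tau$, the convolved training data is not separable for any attributes at all. In particular, the degree assumption of \cite{BFJ21} cannot be lowered past $\frac12\log n$.
\item Above degree $\log(n/d)/\kappa$, Gaussian attributes attain this bound, including in the critical window. Below that degree, every hyperplane makes at least $ne^{-(1+o(1))\kappa D}$ training errors.
\item Keeping only the largest component does not remove the barrier. It lowers $\log n/\tau$ by a factor of exactly two.
\item Perfect classification of an independent test graph with $n'$ nodes has the threshold $\log n'/\kappa'$, whatever the value of $\rho$. Cross-entropy training attains it from a training graph of any diverging degree.
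\end{itemize}

We define the model in \Cref{model}, state the theorems in \Cref{results}, and work through examples in \Cref{examples}. \Cref{degrees} collects estimates on the random graph. The separability theorems are proved in \Cref{thresholds} and the generalization theorem in \Cref{generalization}.

\subsection{The model}\label{model}

We follow the setup of \cite{BFJ21}. The nodes $[n]$ form two classes, with labels $y_i=-1$ on $C_0$ and $y_i=1$ on $C_1$. Independent fair labels satisfy $\big||C_0|-n/2\big|\le n^{2/3}$ with high probability (that is, with probability tending to one), and we fix any labels with this property. We also fix a training set $S$ with $(\beta_0+o(1))n$ nodes in $C_0$ and $(\beta_1+o(1))n$ nodes in $C_1$, where $0<\beta_0,\beta_1\le\frac12$.

The graph $G$ has adjacency matrix $A=(a_{ij})$, no loops, and independent edges. The edge probability $p_{ij}$ is $p$ within classes and $q$ across classes, where
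\[
p=(1+\Gamma)D/n,\qquad q=(1-\Gamma)D/n,
\]
and $\Gamma\in(0,1)$ is fixed. The rows of $X\in\R^{n\times d}$ are independent of each other and of $A$, with law $N(\muv,I/d)$ on $C_0$ and $N(\nuv,I/d)$ on $C_1$. The set $N_i$ consists of $i$ and its neighbors.

Fix $\rho>0$ and put
\[
\At=(\tilde a_{ij})=A+\rho I,\qquad \Delta=\mathrm{diag}(\At\one),\qquad P=\Delta^{-1}\At,\qquad \Xt=PX.
\]
The convolution of \cite{BFJ21} is the case $\rho=1$. Given any real matrix $F$ with $n$ rows, a classifier $(\w,b)$ produces the scores
\begin{equation}\label{eq:scores}
f=PF\w+b\one=\Delta^{-1}\At(F\w+b\one).
\end{equation}
Node $i$ is \emph{misclassified} if $y_if_i\le0$. For $V\subseteq[n]$, let $\Err_F(V)$ be the least number of misclassified nodes of $V$ over all $(\w,b)$. We call $V$ \emph{separable} if $\Err_X(V)=0$. Training means solving, with $F=X$,
\begin{equation}\label{eq:opt}
\min_{\norm{\w}\le R,\ b\in\R}\ \frac1{|S|}\sum_{i\in S}\ell(y_if_i),\qquad \ell(t)=\log(1+e^{-t}).
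\end{equation}
If $S$ is separable, this minimum tends to $0$ as $R\to\infty$. It is always at least $\Err_X(S)\log 2/|S|$.

\subsection{Results}\label{results}

A \emph{totally real algebraic integer} is a root of a monic integer polynomial all of whose roots are real. Every graph eigenvalue is such a number, and every such number is an eigenvalue of a finite tree \cite[Theorem 1]{Sal15}. These are therefore exactly the weights with $\tau<\infty$. Trees have symmetric spectra, so $\rho$ may be replaced by $-\rho$ in the definition of $\tau$.

Suppose $\tau<\infty$. On a tree of order $\tau$, an eigenvector for $-\rho$ has no zero entry, since otherwise a component of its support would be a smaller tree with that eigenvalue. A \emph{pattern} is a pair $(Q,\chi)$, where $Q$ is a tree on $[\tau]$ and $\chi\in\{\pm1\}^\tau$ is the sign vector of an eigenvector of $Q$ for $-\rho$. Define
\[
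\Lambda=c_\rho\, nD^{\tau-1}e^{-\tau D},\qquad
c_\rho=\frac1{\tau!}\sum_{(Q,\chi)}\ \prod_{j\in[\tau]}\beta_{(1+\chi_j)/2}\prod_{jk\in E(Q)}(1+\Gamma\chi_j\chi_k)>0 .
\]
Our first result is a lower bound in which the attributes play no role.

\begin{theorem}\label{thm:lower}
Suppose that $\tau<\infty$ and $1\le D=O(\log^2n)$, and fix $\eps>0$.
\begin{enumerate}
\item There is a random variable $Y$, determined by the graph, such that $\Err_F(S)\ge Y$ for all $F$. If $\Lambda\to\lambda<\infty$, then $Y$ converges in law to $\mathrm{Poisson}(\lambda)$. If $\Lambda\to\infty$, then $Y/\Lambda\to1$ in probability.
\item Let $V_{\max}$ be the largest component of $G$. If $D\to\infty$ and $D\le(1-\eps)\log n/(2\tau)$, then with high probability $\Err_F(S\cap V_{\max})\ge1$ for all $F$.
\end{enumerate}
\end{theorem}

Here $F$ may have any number of columns and may depend on the graph and the labels. The theorem thus applies to every network whose last layer is \eqref{eq:scores}. For bounded $D$, a positive fraction of the training nodes is misclassified.

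The matching upper bound uses two assumptions.

\begin{assumption}\label{ass:1}
We have $d\to\infty$, $d=o(n)$, and $\sigma_n:=2/(\sqrt d\,\norm{\muv-\nuv})\to\sigma\in[0,\infty)$.
\end{assumption}
\begin{assumption}\label{ass:2}
We have $D\to\infty$ and $D=O(\log^2n)$.
\end{assumption}

The first allows every dimension considered in \cite{BFJ21}. It also allows $\norm{\muv-\nuv}=K/\sqrt d$ for any constant $K>0$, where the data is not separable before convolution. The second covers the diverging degrees that \cite{BFJ21} excludes. Set
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\Gamma,\sigma)=1-\min_{\theta\ge0}\,e^{\theta^2\sigma^2/2}(\cosh\theta-\Gamma\sinh\theta).
\end{equation}
The function being minimized is positive, tends to infinity, and has value $1$ and slope $-\Gamma$ at the origin. Hence $0<\kappa<1$. For example, $\kappa(\Gamma,0)=1-\sqrt{1-\Gamma^2}$.

\begin{theorem}\label{thm:sharp}
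Suppose that \Cref{ass:1,ass:2} hold, and fix $\eps>0$.
\begin{enumerate}
\item If $\kappa D\le(1-\eps)\log(n/d)$, then with high probability $\Err_X(S)=ne^{-(1+o(1))\kappa D}$.
\item Suppose $\kappa D\ge(1+\eps)\log(n/d)$. If $\tau=\infty$, then $[n]$ is separable with high probability. If $\tau<\infty$, then $\Err_X(S)$ converges in law to $\mathrm{Poisson}(\lambda)$ when $\Lambda\to\lambda<\infty$, and $\Err_X(S)/\Lambda\to1$ in probability when $\Lambda\to\infty$. In particular,
\[
\Prob(S\text{ is separable})=e^{-\Lambda}+o(1).
\]
\item Suppose $\kappa D\ge(1+\eps)\log(n/d)$. With high probability the set of all nodes of degree other than one is separable. If also $D\ge(1+\eps)\log n/(2\tau)$, then $V_{\max}$ is separable with high probability.
\end{enumerate}
\end{theorem}

Together the two theorems give the sharp threshold
\begin{equation}\label{eq:Dstar}
D^*=\max\Big\{\frac{\log n}{\tau(\rho)},\ \frac{\log(n/d)}{\kappa}\Big\}.
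\end{equation}
With high probability, $S$ is separable if $D\ge(1+\eps)D^*$ and is not separable if $D\le(1-\eps)D^*$. Moreover, in the regime of part 2, one linear layer on Gaussian attributes makes asymptotically as few training errors as any network ending in the same convolution.

Both terms of \eqref{eq:Dstar} reflect the freedom to adapt the classifier to the graph. That freedom is absent for a fresh graph, and the threshold is correspondingly larger.

\begin{theorem}\label{thm:gen}
Suppose that \Cref{ass:1,ass:2} hold, and fix $\eps>0$. Let $(A',X')$ be an independent sample with the same means and with parameters $n'\to\infty$, $\Gamma'\in(0,1)$ and $D'$, where $D'\to\infty$ and $D'=O(\log^2n')$. Put $\kappa'=\kappa(\Gamma',\sigma)$.
\begin{enumerate}
\item If $\kappa'D'\le(1-\eps)\log n'$, then any $(\w,b)$ independent of $(A',X')$ misclassifies at least $n'e^{-(1+o(1))\kappa'D'}$ test nodes with high probability.
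\item Let $0<c<\kappa'$, let $r$ be a large enough constant, and let $R=2r/\norm{\muv-\nuv}$. With high probability the minimizer of \eqref{eq:opt} misclassifies at most $n'e^{-cD'}$ test nodes. In particular, for large $r$ it misclassifies none if $\kappa'D'\ge(1+\eps)\log n'$.
\end{enumerate}
\end{theorem}

\subsection{Proof sketch for \texorpdfstring{\Cref{thm:lower,thm:sharp,thm:gen}}{Theorems 1, 2 and 3}}

A null vector of $\At$ whose signs agree with the labels forces an error on its support. Counting trees that carry such vectors gives \Cref{thm:lower}. For part 1 of \Cref{thm:sharp}, we select atypical nodes with disjoint neighborhoods. Their convolved attributes are independent, so a Vapnik--Chervonenkis bound applies.

The main work is in part 2. The bisecting hyperplane errs on about $ne^{-\kappa D}=o(d)$ nodes, so there are enough parameters to correct them. However, pushing these scores to the correct side means inverting pieces of $\At$ that may be very badly conditioned, and the corrections disturb other nodes. We avoid inversion altogether by \emph{erasing} the input on a small set, chosen so that every score is afterwards either correct or exactly zero. This shows that the input is close to the cone of weakly correct inputs. By Gordon's theorem, every certificate of non-separability must then be an exact null vector of $\At$. The erased input also confines that vector to a small set, where a first moment bound shows that it lives on a tree.

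For \Cref{thm:gen}, we approximate the training loss uniformly by a function of two variables. Its minimizer points along $\nuv-\muv$.

\section{Examples}\label{examples}

\subsection{The threshold against the self-loop weight}
A tree of order $\tau$ with eigenvalues $\pm\rho$ satisfies $2\rho^2\le2(\tau-1)$, because the squared eigenvalues sum to twice the number of edges. Hence $\tau(\rho)\ge\rho^2+1$, and stars show that $\tau(\sqrt m)=m+1$ for every positive integer $m$. The value $\tau=2$ occurs only for $\rho=1$. A rational number that is not an integer has $\tau=\infty$. \Cref{tab} evaluates \eqref{eq:Dstar} for $d=\floor{n/\log^2n}$, a dimension permitted in \cite{BFJ21}.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$\rho$ & smallest tree & $\tau(\rho)$ & threshold\\
\hline
$1$ & edge & $2$ & $(\log n)/2$\\
$\sqrt2$ & path on three nodes & $3$ & $(\log n)/3$\\
$(1+\sqrt5)/2$ & path on four nodes & $4$ & $(\log n)/4$\\
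$2$ & star with four leaves & $5$ & $(\log n)/5$\\
$1/2$, $1.01$, $\pi$ & none & $\infty$ & $(2/\kappa)\log\log n$\\
\hline
\end{tabular}
\caption{Degree thresholds for separability when $d=\floor{n/\log^2n}$.}\label{tab}
\end{table}

\subsection{The standard convolution}
Take $\rho=1$ and $d=\floor{n^\alpha}$ with $0<\alpha<1$. The threshold is $\max\{\frac12,(1-\alpha)/\kappa\}\log n$, so adding attributes helps until $\alpha=1-\kappa/2$ and has no effect on the threshold afterwards. The patterns are edges joining the two classes, and $c_1=\beta_0\beta_1(1-\Gamma)$. If $\alpha>1-\kappa/2$ and $2D=\log n+\log\log n+t$ with $t$ fixed, then
\[
\Prob(S\text{ is separable})\to\exp\big(-\tfrac12\beta_0\beta_1(1-\Gamma)e^{-t}\big).
\]
Inside the largest component, the barrier is a path on five nodes attached to the rest of the graph only at its middle node. It carries the null vector $(1,-1,0,1,-1)$ and survives until $D=\frac14\log n$.

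\section{Degrees and small subgraphs}\label{degrees}

Since the classes are nearly balanced and $D=O(\log^2n)$, we have, uniformly in $i$,
\begin{equation}\label{eq:mean}
p_{ij}\le\frac{2D}n,\qquad\sum_{j\ne i:\ y_j=\pm y_i}p_{ij}=\frac{1\pm\Gamma}2D+o(1).
\end{equation}
From now on $n$ is large, and \Cref{ass:2} is in force except in part 1 of \Cref{thm:lower}. By \eqref{eq:mean},
\begin{equation}\label{eq:tail}
\E e^{\deg(i)-5D}\le\exp\big((e-1)(D+o(1))-5D\big)\le e^{-3D}.
\end{equation}

\begin{lemma}\label{lem:sparse}
Fix $c>0$ and $0<\gamma\le1$. With high probability every nonempty set $U$ of at most $ne^{-cD}$ nodes spans fewer than $(1+\gamma)|U|$ edges.
\end{lemma}
\begin{proof}
Let $1\le u\le ne^{-cD}$ and $m=\lceil(1+\gamma)u\rceil$, and note that $eDu/n\le1$. The expected number of $u$-sets spanning at least $m$ edges is at most
\[
\Big(\frac{en}u\Big)^u\Big(\frac{eu^2p}{2m}\Big)^m\le\Big[\frac{en}u\Big(\frac{eDu}n\Big)^{1+\gamma}\Big]^u\le\big(e^3D^2e^{-c\gamma D}\big)^u.
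\]
The sum over $u$ tends to zero.
\end{proof}

For a nonempty $T\subseteq[n]$, let $\partial T$ be the set of nodes outside $T$ with a neighbor in $T$. Let $H(T)$ be the graph on $T\cup\partial T$ formed by the edges that meet $T$. We call $T$ a \emph{cluster} if $H(T)$ is connected and every node of $\partial T$ has at least two neighbors in $T$. It is a \emph{tree cluster} if moreover $H(T)$ is a tree, and it is \emph{$c$-small} if $|T\cup\partial T|\le ne^{-cD}$.

\begin{lemma}\label{lem:clusters}
Fix $c>0$ and $k\ge1$. With high probability every $c$-small cluster is a tree cluster. The expected total size of the $c$-small tree clusters with at least $k$ nodes is $O(nD^{2k}e^{-kD})$.
\end{lemma}
\begin{proof}
Fix disjoint sets $T,W$ of sizes $t\ge1$ and $s\ge0$, with $m=t+s\le ne^{-cD}$. If $\partial T=W$, then no edge joins $T$ to the complement of $T\cup W$. By \eqref{eq:mean} this has probability at most $e^{-t(D-o(1))}\le(2e^{-D})^t$, independently of the edges inside $T\cup W$. Put $\zeta=32e^2D^2e^{-D}=o(1)$.

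Suppose first that $s\le t$. There are at most $2^mn^m/m!\le(2en/m)^m$ choices of $(T,W)$. By Cayley's formula there are at most $m^m$ spanning trees on $m$ given nodes, and at most $m^m$ graphs consisting of a spanning tree and one further edge. The expected number of clusters with these sizes for which $H(T)$ has a cycle is therefore at most
\[
(2enp)^m(2e^{-D})^t\le(4eD)^{2t}(2e^{-D})^t=\zeta^t.
\]
For tree clusters the same count, with $p^{m-1}$ in place of $p^m$, gives at most $n\zeta^t$.

If $s>t$, then $H(T)$ has at least $2s>m$ edges and is not a tree. Choose two neighbors in $T$ for each node of $W$. Since $2eD^2t/n\le\frac12$, the expected number of these clusters is at most
\[
\Big(\frac{en}t\Big)^t(2e^{-D})^t\sum_{s>t}\Big(\frac{en}s\cdot\frac{t^2p^2}2\Big)^s
\le\Big(\frac{en}t\Big)^t(2e^{-D})^t\Big(\frac{2eD^2t}n\Big)^t\le\zeta^t.
\]
The two claims follow from $\sum_{t\ge1}(t+2)\zeta^t=o(1)$ and $n\sum_{t\ge k}t(t+1)\zeta^t=O(n\zeta^k)$.
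\end{proof}

\section{Separability thresholds}\label{thresholds}

We first describe the null vectors that force errors and deduce \Cref{thm:lower}. We then study atypical neighborhoods, which gives part 1 of \Cref{thm:sharp}. The erasure argument and the remaining parts come last.

\subsection{Obstructions}
An \emph{obstruction} is a nonzero $v\in\R^n$ with $\At v=0$ and $y_iv_i\ge0$ for all $i$.

\begin{lemma}\label{lem:obs}
Let $v$ be an obstruction with support $T$.
\begin{enumerate}
\item For all $F,\w,b$, some node of $T$ is misclassified.
\item Some subset of $T$ is a cluster and is the support of an obstruction.
\item If $T$ is a tree cluster, then $|T|\ge\tau$ and $T$ contains a node of degree one. If also $|T|<2\tau$, then $T$ is a component of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:scores} and the symmetry of $\At$, we have $\sum_i\Delta_{ii}|v_i|\,y_if_i=\inner{\At v,F\w+b\one}=0$. This proves the first claim.

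For $j\in\partial T$, the equation $(\At v)_j=0$ forces $j$ to have at least two neighbors in $T$. For every node $j$, the set $N_j\cap T$ lies within one component of $H(T)$. The restriction of $v$ to a component of $H(T)$ is thus an obstruction, and its support is a cluster.

Finally, let $H(T)$ be a tree. On each component of the induced graph $G[T]$, the vector $v$ is an eigenvector for $-\rho$. Each such component therefore has at least $\tau\ge2$ nodes. A leaf of $H(T)$ cannot be in $\partial T$, so it is in $T$ and has degree one in $G$. If $|T|<2\tau$, then $G[T]$ is connected. A node of $\partial T$ would then close a cycle in $H(T)$, so $\partial T$ is empty.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}[Proof of \Cref{thm:lower} part 1]
Let $Y$ count the components of $G$ that lie in $S$ and, together with their labels, are isomorphic to a pattern. They are disjoint supports of obstructions, so $\Err_F(S)\ge Y$ by \Cref{lem:obs}.

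Fix $k\ge1$. An ordered list of $k$ distinct such components arises in exactly $(\tau!)^k$ ways from a list of $k$ patterns and a label-preserving injection of their nodes into $S$. For given patterns, the number of injections is $1+o(1)$ times the product of $\beta_{(1+\chi_j)/2}\,n$ over their nodes. An edge between pattern nodes $j,j'$ is present with probability $(1+\Gamma\chi_j\chi_{j'})D/n$. By \eqref{eq:mean}, all other pairs meeting the image are non-edges with probability $e^{-k\tau D+o(1)}$. Hence
\[
\E[Y(Y-1)\cdots(Y-k+1)]=(1+o(1))\Lambda^k .
\]
The method of moments gives the Poisson limit, and Chebyshev's inequality covers the case $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower} part 2]
Take a pattern $(Q,\chi)$ with eigenvector $v$. Form a tree from two \emph{branches} $(Q,\chi)$ and $(Q,-\chi)$ and a \emph{hub} joined to node $1$ of each branch. Assign to its $2\tau+1$ nodes disjoint subsets of $S$ of size $\Theta(n)$, respecting the labels on the branches. A \emph{copy} is a choice of one node from each subset such that the edges of $G$ meeting the branches are exactly the prescribed ones. The vector equal to $v$ and $-v$ on the two branches of a copy, and to zero elsewhere, is an obstruction.

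Let $M$ be the number of copies and let $\xi=D^\tau e^{-\tau D}=o(1)$. Counting as above gives $\E M=\Theta(n\xi^2)\to\infty$. If two copies share a branch node, then they share its neighbors, and hence the whole branch and the hub. Two distinct overlapping copies thus form a hub with three or four branches, and the expected number of such pairs is $O(n\xi^3)=o(\E M)$. For two disjoint choices, the defining events involve only $O(1)$ common pairs of nodes, all required to be non-edges. Their joint probability is therefore $1+o(1)$ times the product. It follows that $\E M^2=(1+o(1))(\E M)^2$, and $M/\E M\to1$ in probability.

Conditionally on a given copy, the graph outside its branches stochastically contains an Erd\H{o}s--R\'enyi graph on $n-2\tau$ nodes with edge probability $q$. Since $nq\to\infty$, that graph has a component with $(1-o(1))n$ nodes with high probability \cite{ER60}. By symmetry the hub lies in it with probability $1-o(1)$. So the expected number of copies outside $V_{\max}$ is $o(\E M)$, and with high probability some copy lies inside. Now apply \Cref{lem:obs}.
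\end{proof}

\subsection{Decomposition of the attributes}
Let $\bar\muv=(\muv+\nuv)/2$, and take an orthonormal basis $\ev_1,\dots,\ev_d$ with $\ev_1=(\nuv-\muv)/\norm{\nuv-\muv}$. Define $x\in\R^n$ and $Z\in\R^{n\times(d-1)}$ by
\begin{equation}\label{eq:decomp}
x_i=\frac{2\inner{X_i-\bar\muv,\ev_1}}{\norm{\muv-\nuv}}=y_i+\sigma_ng_i,\qquad Z_{ik}=\sqrt d\,\inner{X_i-\bar\muv,\ev_{k+1}}.
\end{equation}
The entries of $g$ and $Z$ are independent standard Gaussians. The vectors $X\w+b\one$ form the span of $\one$, $x$ and the columns of $Z$. The vector $x$ itself corresponds to the hyperplane bisecting the means.

We call node $i$ \emph{$\eta$-firm} if $\deg(i)\le5D$ and
\[
y_i\sum_{j\in N_i\setminus J}\tilde a_{ij}x_j\ge\eta D\qquad\text{for every }J\subseteq N_i\text{ with }|J|\le\eta D.
\]

\begin{lemma}\label{lem:firm}
For every $0<c<\kappa$ there is $\eta\in(0,1]$ such that, for large $n$, each node fails to be $\eta$-firm with probability at most $e^{-cD}$.
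\end{lemma}
\begin{proof}
Let $\theta>0$ attain the minimum in \eqref{eq:kappa}, and put $M_i=y_i(\At x)_i$. By independence and \eqref{eq:mean},
\[
\E e^{-\theta M_i}\le O(1)\exp\Big(\sum_{j\ne i}p_{ij}\big(e^{-\theta y_iy_j+\theta^2\sigma_n^2/2}-1\big)\Big)=e^{-(\kappa-o(1))D}.
\]
We can therefore fix $\gamma\in(0,1]$ so small that $\Prob(M_i\le(3+2\rho)\gamma D)=o(e^{-cD})$.

Since $\sigma_n$ is bounded, there is a constant $L\ge1$ with $\E\exp\big(3(|x_j|-L)_+/\gamma\big)\le2$ for all $j$. The sum $B_i=\sum_{j\in N_i}(|x_j|-L)_+$ then satisfies $\E e^{3B_i/\gamma}\le2e^{D+o(1)}$. Hence $\Prob(B_i\ge\gamma D)=O(e^{-2D})$. Also $\Prob(\deg(i)>5D)\le e^{-3D}$ by \eqref{eq:tail}.

Let $\eta=\gamma/L$ and suppose that none of these three events occurs. Deleting the terms of $M_i$ indexed by $J$ changes it by at most $(1+\rho)(L|J|+B_i)\le2(1+\rho)\gamma D$. What remains is at least $\gamma D\ge\eta D$.
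\end{proof}

\subsection{Independent nodes that are hard to classify}

\begin{lemma}\label{lem:hard}
Suppose $\kappa D\le(1-\eps)\log n$. There is a number $m=ne^{-(1+o(1))\kappa D}$ such that, with high probability, $A$ determines four subsets of $S$ with the following properties. Each subset lies in one class, and its rows $\Xt_i$ are i.i.d.\ given $A$. For every $(\w,b)$, one of the four subsets has at least $m$ misclassified nodes in expectation given $A$.
\end{lemma}
\begin{proof}
A node has \emph{type} $(k,l)$ if it has $k$ neighbors in its own class and $l$ in the other. Fix a type with $k+l=O(D)$ and a class $C$. For $i\in C$, let $E_i$ be the event that $i$ has this type, let $\pi=\Prob(E_i)$, and suppose that $n\pi\to\infty$.

For distinct $i,j\in C$, the events $E_i,E_j$ are independent given $a_{ij}$. Moreover
\[
\Prob(E_i\mid a_{ij}=0)\le\frac\pi{1-p},\qquad\Prob(E_i\mid a_{ij}=1)=\frac{\pi k}{p(|C|-1)}=O(\pi).
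\]
Thus $\Prob(E_i\cap E_j)\le(1+o(1))\pi^2$, and with high probability $S\cap C$ contains $\Theta(n\pi)$ nodes of this type. Join two of them if they are within distance two in $G$. Given $E_i$, the expected number of nodes within distance two of $i$ is $O(D^2)$. By Markov's inequality the auxiliary graph has average degree at most $D^3$ with high probability. Tur\'an's theorem then gives at least $n\pi/D^4$ of these nodes with pairwise disjoint sets $N_i$. We select such a subset in each class.

Given $A$, the rows $\Xt_i$ in a selected subset are i.i.d.\ Gaussian, with mean and covariance
\[
\bar\muv+y_i\,\frac{k-l+\rho}{k+l+\rho}\cdot\frac{\nuv-\muv}2\qquad\text{and}\qquad\frac{k+l+\rho^2}{(k+l+\rho)^2}\cdot\frac Id .
\]
Given $(\w,b)$, consider a class for which $y_i(b+\inner{\bar\muv,\w})\le0$. If $\w=0$, all its nodes are misclassified. Otherwise each of its selected nodes is misclassified with probability at least
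\begin{equation}\label{eq:errprob}
\Phi\Big(-z\,\frac{\inner{\w,\ev_1}}{\norm\w}\Big),\qquad z=\frac{k-l+\rho}{\sigma_n\sqrt{k+l+\rho^2}},
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. It remains to choose two types.

For $\inner{\w,\ev_1}\le0$, use $k=\floor{(1+\Gamma)D/2}$ and $l=\floor{(1-\Gamma)D/2}$. Then $\pi=e^{-o(D)}$, and the error probability is at least $\frac12$.

For $\inner{\w,\ev_1}>0$, let $\theta$ attain the minimum in \eqref{eq:kappa} and put
\[
k_\pm=\frac{1\pm\Gamma}2\,e^{\mp\theta+\theta^2\sigma^2/2},\qquad\kappa_0=\frac{\theta^2\sigma^2(1-\kappa)}2 .
\]
We have $k_++k_-=1-\kappa$, and stationarity at $\theta$ reads $k_+-k_-=\theta\sigma^2(1-\kappa)$. If $k/D\to k_+$ and $l/D\to k_-$, then \eqref{eq:mean} and Stirling's formula give
\[
-\frac{\log\pi}D\to\sum_\pm\Big(\frac{1\pm\Gamma}2-k_\pm+k_\pm\log\frac{2k_\pm}{1\pm\Gamma}\Big)=\kappa-\kappa_0.
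\]
If $\sigma>0$, take $k=\floor{k_+D}$ and $l=\floor{k_-D}$. Then $z>0$ and $z^2/(2D)\to\kappa_0$, so \eqref{eq:errprob} is at least $\Phi(-z)=e^{-(\kappa_0+o(1))D}$. If $\sigma=0$, then $k_+=k_-$ and $\kappa_0=0$. Take $k=\floor{k_+D}$ and $l=k+\lceil\rho\rceil$, so that $z\le0$ and \eqref{eq:errprob} is at least $\frac12$.

In every case $n\pi\to\infty$, and the product of $n\pi/D^4$ and the error probability is at least $ne^{-(1+o(1))\kappa D}$.
\end{proof}

\subsection{Proof of part 1 of Theorem 2}
We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL05}. Let $\varphi_N$ be the empirical measure of $N$ independent samples from a law $\varphi$, and consider a class of sets with growth function $\Pi$. Then the probability that some set $B$ in the class has $\varphi(B)-\varphi_N(B)>t\sqrt{\varphi(B)}$ is at most $4\Pi(2N)e^{-Nt^2/4}$.

\begin{proof}[Proof of \Cref{thm:sharp} part 1]
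The bisecting hyperplane classifies every firm node correctly. The upper bound therefore follows from \Cref{lem:firm} and Markov's inequality.

For the lower bound, condition on $A$ and take one of the four subsets in \Cref{lem:hard}, of size $N\le n$. A classifier errs exactly on those of its rows that lie in a certain half-space. By Sauer's lemma, half-spaces satisfy $\Pi(2N)\le(2en/(d+1))^{d+1}$. Choose $t=\frac12\sqrt{m/N}$. The probability that some half-space with expected count at least $m$ contains fewer than $m/2$ rows is at most
\[
4\Big(\frac{2en}{d+1}\Big)^{d+1}e^{-m/16}.
\]
This tends to zero, because $m\ge d(n/d)^{\eps/2}$ and $n/d\to\infty$. A union bound over the four subsets gives $\Err_X(S)\ge m/2$ with high probability.
\end{proof}

\subsection{Erasing the atypical neighborhoods}
Consider the closed convex cone of weakly correct inputs,
\[
\mathcal K=\{z\in\R^n:\ y_i(\At z)_i\ge0\text{ for all }i\in[n]\}.
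\]
We now move $x$ into $\mathcal K$ by setting a few coordinates to zero. The iteration below is in the spirit of the core construction of Alon and Kahale \cite{AK97}.

\begin{lemma}\label{lem:erase}
Fix $0<c<\kappa$. With high probability there is a set $U$ with $|U|\le ne^{-cD}$ and $\sum_{j\in U}x_j^2\le ne^{-cD}$ and with the following property. If $\hat x$ is obtained from $x$ by zeroing the coordinates in $U$, then every node $i$ satisfies
\begin{equation}\label{eq:dichotomy}
N_i\subseteq U\qquad\text{or}\qquad y_i(\At\hat x)_i>0.
\end{equation}
In particular, $\hat x\in\mathcal K$ and $\dist(x,\mathcal K)^2\le ne^{-cD}$.
\end{lemma}
\begin{proof}
Choose $c<c_1<c_2<\kappa$, and take $\eta$ from \Cref{lem:firm} applied with $c_2$. Let $U_0$ be the union of the sets $N_i$ over all nodes that are not $\eta$-firm. For $k\ge5D$ we have $k+1\le(5D+1)e^{k-5D}$, so \eqref{eq:tail} gives
\[
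\E|U_0|\le n(5D+1)(e^{-c_2D}+e^{-3D}).
\]
Hence $t:=|U_0|\le ne^{-c_1D}$ with high probability. We also assume the conclusion of \Cref{lem:sparse} with $\gamma=\eta/10$.

Given $U_{s-1}$, look for a node $i_s$ with $N_{i_s}\not\subseteq U_{s-1}$ and $|N_{i_s}\cap U_{s-1}|>\eta D$. If there is one, set $U_s=U_{s-1}\cup N_{i_s}$. Otherwise stop and call the current set $U$. The nodes $i_s$ are distinct, and they are firm by the definition of $U_0$. At the end, any node with $N_i\not\subseteq U$ is firm and has $|N_i\cap U|\le\eta D$. This proves \eqref{eq:dichotomy}.

If $t=0$, then $U$ is empty. Otherwise we claim that there are fewer than $t$ steps. Suppose not, and let $\Sigma=\sum_{s\le t}\deg(i_s)\le5Dt$. Step $s$ adds at most $\deg(i_s)+1-\eta D$ nodes, so
\[
|U_t|\le\Sigma-(\eta D-2)t\le5Dt\le ne^{-cD}.
\]
By \Cref{lem:sparse}, the nodes $i_1,\dots,i_t$ span at most $2t$ edges. All edges meeting these nodes lie inside $U_t$. The number of edges spanned by $U_t$ is therefore at least
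\[
\Sigma-2t\ge|U_t|+(\eta D-4)t\ge(1+\eta/10)|U_t|,
\]
which contradicts \Cref{lem:sparse}. The claim follows, and it gives $|U|\le6Dne^{-c_1D}\le ne^{-cD}$.

Finally,
\[
\sum_{j\in U}x_j^2\le D^2|U|+\sum_{j\in[n]}x_j^2\,1\{|x_j|>D\}.
\]
The first term is $o(ne^{-cD})$. The second has expectation at most $ne^{-\Omega(D^2)}$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Reduction to tree clusters}
Gordon's escape theorem \cite{Gor88} takes the following form. Let $\Omega$ be a nonempty closed subset of the unit sphere of $\R^n$, with width $\mathrm{wd}(\Omega)=\E\max_{u\in\Omega}\inner{u,h}$ for $h\sim N(0,I)$. If $Z$ is an $n\times k$ standard Gaussian matrix and $\mathrm{wd}(\Omega)<\sqrt{k-1}$, then
\begin{equation}\label{eq:gordon}
\Prob(Z^\top u=0\text{ for some }u\in\Omega)\le\exp\Big(-\tfrac12\big(\sqrt{k-1}-\mathrm{wd}(\Omega)\big)^2\Big).
\end{equation}
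Indeed, Gordon's inequality gives $\E\min_{u\in\Omega}\norm{Z^\top u}\ge\sqrt{k-1}-\mathrm{wd}(\Omega)$, and this minimum is a $1$-Lipschitz function of $Z$.

\begin{lemma}\label{lem:reduce}
Suppose $\kappa D\ge(1+\eps)\log(n/d)$, and fix $c$ with $\kappa/(1+\eps)<c<\kappa$. With high probability, every set $V\subseteq[n]$ that is not separable contains a $c$-small tree cluster that is the support of an obstruction.
\end{lemma}
\begin{proof}
The choice of $c$ ensures that $ne^{-cD}=o(d)$. Let
\[
\Omega=\{u\in\R^n:\ \norm u=1,\ \inner{u,x}=0,\ \inner{u,z}\ge0\text{ for all }z\in\mathcal K\}.
\]
This set depends only on $(A,x)$, and is thus independent of $Z$. We first show that with high probability
\begin{equation}\label{eq:escape}
Z^\top u\ne0\quad\text{for all }u\in\Omega.
\end{equation}
There is nothing to prove when $\Omega$ is empty.

By \eqref{eq:kappa} there is a constant $\delta>0$ with $\kappa(\Gamma,\sqrt{\sigma^2+\delta^2})>c$. Let $h\sim N(0,I)$ be independent of everything else. For $u\in\Omega$ and $z\in\mathcal K$,
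\[
\delta\inner{u,-h}\le\inner{u,z-x-\delta h}\le\norm{z-x-\delta h}.
\]
Consequently $\delta\,\mathrm{wd}(\Omega)\le\E_h\,\dist(x+\delta h,\mathcal K)$.

The vector $x+\delta h$ has the form \eqref{eq:decomp} with noise level $\sqrt{\sigma_n^2+\delta^2}$, so \Cref{lem:erase} applies to it. With high probability over $(A,x)$, the event $\dist(x+\delta h,\mathcal K)\le(ne^{-cD})^{1/2}$ therefore has conditional probability at least $\frac12$. The distance is $\delta$-Lipschitz in $h$, so its conditional variance is at most $\delta^2$ by the Gaussian Poincar\'e inequality. By Chebyshev's inequality its conditional mean is at most $(ne^{-cD})^{1/2}+2\delta$. Hence $\mathrm{wd}(\Omega)=o(\sqrt d)$, and \eqref{eq:gordon} with $k=d-1$ proves \eqref{eq:escape}.

Now assume \eqref{eq:escape}, the conclusion of \Cref{lem:erase} for $x$, and the first conclusion of \Cref{lem:clusters}. Let $V$ be non-separable. Gordan's alternative states that either $Bz>0$ has a solution or $B^\top\lambda=0$ has a nonzero solution $\lambda\ge0$. It yields a nonzero $v$, supported in $V$ and with $y_iv_i\ge0$, such that $u=\At v$ is orthogonal to every vector $X\w+b\one$. In particular, $\inner{u,x}=0$ and $Z^\top u=0$. For $z\in\mathcal K$ we also have
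\begin{equation}\label{eq:pairing}
\inner{u,z}=\sum_i|v_i|\,y_i(\At z)_i\ge0.
\end{equation}
If $u$ were nonzero, then $u/\norm u$ would violate \eqref{eq:escape}. So $u=0$, and $v$ is an obstruction.

Take $z=\hat x$ in \eqref{eq:pairing}. The terms are nonnegative and sum to zero, so they all vanish. By \eqref{eq:dichotomy}, $N_i\subseteq U$ whenever $v_i\ne0$. The cluster given by part 2 of \Cref{lem:obs} is therefore $c$-small, and it is a tree cluster by \Cref{lem:clusters}.
\end{proof}

\subsection{Proof of parts 2 and 3 of Theorem 2}
\begin{proof}[Proof of \Cref{thm:sharp} parts 2 and 3]
We work on the event of \Cref{lem:reduce}. Call a $c$-small tree cluster \emph{bad} if it is the support of an obstruction. A set that contains no bad cluster is separable. By \Cref{lem:obs}, a bad cluster has at least $\tau$ nodes. If $\tau=\infty$ there are none, and all claims follow.

Let $\tau<\infty$. By \Cref{lem:obs}, a bad cluster in $S$ with exactly $\tau$ nodes is one of the components counted by $Y$. Let $Y'$ be the total size of the bad clusters with more than $\tau$ nodes. Delete from $S$ one node of each component counted by $Y$, and all nodes of these larger clusters. The remainder is separable, so
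\[
Y\le\Err_X(S)\le Y+Y'.
\]
By \Cref{lem:clusters}, $\E Y'=O(nD^{2\tau+2}e^{-(\tau+1)D})=o(\Lambda)$. The two limit statements now follow from \Cref{thm:lower} and Markov's inequality. The formula for the probability follows by passing to subsequences along which $\Lambda$ converges in $[0,\infty]$.

Every bad cluster contains a node of degree one, which gives the first claim of part 3. If $D\ge(1+\eps)\log n/(2\tau)$, then \Cref{lem:clusters} shows that with high probability every bad cluster has fewer than $2\tau$ nodes. By \Cref{lem:obs}, each is then a whole component of $G$. Since $|V_{\max}|=(1-o(1))n$ with high probability, none of them lies in $V_{\max}$.
\end{proof}

\section{Generalization}\label{generalization}

\subsection{Characterizing the optimizer}
Write $\w=\frac2{\norm{\muv-\nuv}}\sum_ku_k\ev_k$ and $\bar b=b+\inner{\bar\muv,\w}$. For $R=2r/\norm{\muv-\nuv}$, the constraint in \eqref{eq:opt} becomes $\norm u\le r$. With the $n\times d$ Gaussian matrix $\bar Z=[g,Z]$, the scores are
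\begin{equation}\label{eq:newscores}
f=u_1Py+\sigma_nP\bar Zu+\bar b\one.
\end{equation}

\begin{lemma}\label{lem:opt}
For fixed $r>0$, any minimizer of \eqref{eq:opt} satisfies $u_1\to r$ and $\bar b\to b_r$ in probability, where $b_r$ is a constant with $|b_r|\le|\log(\beta_1/\beta_0)|$.
\end{lemma}
\begin{proof}
Since $D\to\infty$, the neighbor counts of a given node obey the law of large numbers. Thus $(Py)_i-\Gamma y_i$ and the row norm $\norm{P_i}$ tend to zero in probability, uniformly in $i$. Both are bounded, so
\[
\E\norm{Py-\Gamma y}_1=o(n),\qquad\E\sum_i\norm{P_i}=o(n).
\]
By Cauchy--Schwarz, $(P^\top\one)_j^2\le2+2\sum_{i:\,a_{ij}=1}\deg(j)/\deg(i)^2$. Given $a_{ij}=1$, the two degrees are independent, $\deg(j)$ has mean $O(D)$, and $\deg(i)^{-2}$ has mean $O(D^{-2})$. The last bound holds because $\deg(i)$ dominates $1+\mathrm{Bin}(n-2,q)$. Hence $\E\norm{P^\top\one}^2=O(n)$.

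Chevet's inequality \cite[Theorem 8.7.1]{Ver18} states that, for a bounded set $B\subseteq\R^n$ and $h\sim N(0,I)$,
\[
\E\sup_{z\in B}\norm{\bar Z^\top z}\le C\Big(\E\sup_{z\in B}\inner{h,z}+\sqrt d\,\sup_{z\in B}\norm z\Big)
\]
with an absolute constant $C$. Apply it, given $A$, to $B=P^\top\{\pm1\}^n$. As $P$ has nonnegative entries, we get
\[
\E\sup_{\norm u\le1}\norm{P\bar Zu}_1\le C\,\E\Big(\sum_i\norm{P_i}+\sqrt d\,\norm{P^\top\one}\Big)=o(n).
\]
The function $\ell$ is $1$-Lipschitz. By \eqref{eq:newscores}, with high probability the objective is within $o(1)$ of
\[
\frac{|S\cap C_1|}{|S|}\,\ell(\Gamma u_1+\bar b)+\frac{|S\cap C_0|}{|S|}\,\ell(\Gamma u_1-\bar b)
\]
on the whole feasible set. This function tends to infinity with $|\bar b|$, uniformly in $n$ and $|u_1|\le r$, and it converges locally uniformly. Its limit is strictly decreasing in $u_1$ and strictly convex in $\bar b$. The limit thus has a unique minimizer $(r,b_r)$, to which $(u_1,\bar b)$ converges. Stationarity gives
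\[
\frac{\beta_1}{\beta_0}=\frac{1+e^{\Gamma r+b_r}}{1+e^{\Gamma r-b_r}}.
\]
The right side is at least $e^{b_r}$ when $b_r\ge0$ and at most $e^{b_r}$ when $b_r\le0$. The bound on $b_r$ follows.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}[Proof of \Cref{thm:gen}]
For part 1, apply \Cref{lem:hard} to the test sample with $S=[n']$, and condition on $A'$ and $(\w,b)$. The number of errors in one of the four subsets is binomial, with mean at least $n'e^{-(1+o(1))\kappa'D'}\to\infty$. With high probability it is at least half of its mean.

For part 2, condition on the training sample. By \eqref{eq:newscores} the test scores are
\[
u_1P'(y'+\sigma_n^*g')+\bar b\one,\qquad\sigma_n^*=\sigma_n\norm u/u_1,
\]
where $g'$ is a standard Gaussian vector independent of $A'$. By \Cref{lem:opt}, $\sigma_n^*\to\sigma$ in probability. Apply \Cref{lem:firm} to the test sample with a constant in $(c,\kappa')$, and note that the resulting $\eta$ does not depend on $r$. With high probability all but $n'e^{-cD'}$ test nodes are $\eta$-firm. The score of a firm node, multiplied by its label, is at least
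\[
u_1\frac{\eta D'}{5D'+\rho}-|\bar b|\ge\frac{r\eta}5-|\log(\beta_1/\beta_0)|-o(1).
\]
This is positive once $r>5|\log(\beta_1/\beta_0)|/\eta$. For the last assertion, take $c>\kappa'/(1+\eps)$.
\end{proof}

\section{Conclusion and Future Work}

When the means are $\Omega(1/\sqrt d)$ apart and there are enough attributes, the degree that \cite{BFJ21} requires for separability can be lowered from $\omega(\log^2n)$ to $\frac12\log n$. No attributes allow it to be lowered further. This barrier belongs to the matrix $A+I$. It disappears when the self-loop weight is not a totally real algebraic integer, leaving only the dimension term $\log(n/d)/\kappa$. Two questions remain.
\begin{enumerate}
\item Our argument gives no lower bound on the margin. The margin on an isolated tree vanishes as $\rho$ approaches an eigenvalue whose eigenvector matches the labels. We expect the radius $R$ needed for a small training loss to depend on how well tree eigenvalues approximate $\rho$.
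\item For $\tau=\infty$, bounded degree and $d$ proportional to $n$, \Cref{thm:sharp} suggests a critical ratio $d/n=e^{-(1+o_D(1))\kappa D}$. Its exact value would be the analogue of Cover's capacity for a sparse graph.
\end{enumerate}

\end{document}
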